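# NONNEGATIVE POLYNOMIAL OPTIMIZATION OVER UNIT SPHERES WITHOUT CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Caccetta, Teo, and Wu used convex programming to obtain approximation bounds for maximizing a homogeneous, bihomogeneous, or multilinear form of degree $d\ge2$ with nonnegative coefficients over unit spheres. We give one short proof of all three bounds. The algorithm computes a leading singular pair of one matrix and then takes coordinatewise quadratic means. The analysis rests on the Cauchy–Schwarz inequality in the plane and needs no irreducibility assumption. A variant replaces each bound by at least its square root. For $d\ge3$ and rational coefficients, another variant attains the original bounds with no singular value computation and returns the squared coordinates of its solution exactly.

**Key words.** nonnegative tensor, spherical constraint, approximation algorithm, quadratic mean

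**AMS subject classifications.** 90C26, 90C59, 15A69

## 1. Introduction.

The best rank-one approximation of a tensor is found by maximizing a form over one or several unit spheres. For orders above two this problem is NP-hard in general, even when the tensor is nonnegative [11]. In this paper we give an elementary proof of the approximation theorem of Zhou, Caccetta, Teo, and Wu [11] for the nonnegative case.

Let $d\ge2$, and let $\mathcal A=(a_{i_1\cdots i_d})$ be an $n_1\times\cdots\times n_d$ tensor with nonnegative entries. For a tuple $x=(x^1,\dots,x^d)$ with $x^k\in\mathbb R^{n_k}$, put

$$
F(x)=\sum_{i_1,\dots,i_d}a_{i_1\cdots i_d}\,x^1_{i_1}\cdots x^d_{i_d}.
$$

Fix a partition of $\{1,\dots,d\}$ into *blocks*, with $n_k$ constant on each block. We study the model

$$
(P)\qquad
\begin{aligned}
\max\ & F(x)\\
\text{s.t. }& \|x^k\|=1,\quad k=1,\dots,d,\\
& x^k=x^l\ \text{ whenever $k$ and $l$ lie in the same block},
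\end{aligned}
$$

whose optimal value we denote by $F_{\max}$. The three models of [11] are special cases:

- $(P^1)$ has one block. Its objective is a form $f$ of degree $d$ on $\mathbb R^n$.
- $(P^2)$ has two blocks, of sizes $p$ and $q$ with $p+q=d$. Its objective is a form of bidegree $(p,q)$ on $\mathbb R^n\times\mathbb R^m$.
- $(P^d)$ has $d$ blocks. Its objective is multilinear.

**Definition 1.1.** An algorithm for $(P)$ has *approximation bound* $C$ if it always returns a feasible point $z$ with $F(z)\ge C F_{\max}$.

Write $N=n_1\cdots n_d$ for the number of entries of $\mathcal A$. The result to be proved is the following.

**Theorem 1.1** (see [11, Theorems 2.3, 2.6(iii), and 2.7(iii)]). *For nonnegative tensors of order $d\ge2$, each of $(P^1)$, $(P^2)$, and $(P^d)$ has a polynomial-time algorithm with approximation bound $N^{-\frac{d-2}{2d}}$.*

Running times are polynomial in $N$ and $d$, and the order need not be fixed. We count the computation of a leading singular pair of a matrix as one polynomial-time operation. This convention is already implicit in the case $d=2$ of the theorem, where the bound is $1$ and $F_{\max}$ is a largest singular value. For $d\ge3$ and rational data, Theorem 3.2 removes the convention.

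The proof in [11] enlarges the Euclidean balls to $\ell^d$-balls and makes the resulting problem convex by a change of variables. Polynomial-time solvability is then obtained from Perron–Frobenius theory for tensors, a reformulation as a geometric program, and the complexity theory of interior-point methods. The algorithms given there assume irreducibility conditions. One can bypass the Perron–Frobenius theory by treating the convex program directly, but one still needs a polynomial-time method for solving it.

For tensors of arbitrary sign, He, Li, and Zhang [6] obtained the bound $(n_1\cdots n_{d-2})^{-1/2}$ for $(P^d)$, which covers that case of Theorem 1.1 once the dimensions are sorted. Their passage from a multilinear solution to a solution of $(P^1)$ costs a factor $d!\,d^{-d}$. For fixed $d$, So [9] gained logarithmic factors, and Jeronimo, Wu, and Xu [7] recently analyzed the tradeoff between time and accuracy for sum-of-squares relaxations. For nonnegative coefficients, Bhattiprolu et al. [3] reached the order $n^{-(d-2)/4}$ for $(P^1)$, up to a factor $2^{O(d)}$, by weak decoupling and polynomial folds. These results for $(P^1)$ carry constants that depend on the degree, whereas Theorem 1.1 has none.

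**Table 1.** *Approximation bounds for nonnegative tensors of order $d\ge2$. Here $D$ is the product of the $d-2$ smallest of $n_1,\dots,n_d$.*

| Model | Bound in [11] | Theorem 2.1 | Theorem 3.1 ($r=2$) |
|---|---|---|---|
| $(P^1)$ | $n^{-\frac{d-2}{2}}$ | $n^{-\frac{d-2}{2}}$ | $n^{-\frac{d-2}{4}}$ |
| $(P^2)$ | $(n^pm^q)^{-\frac{d-2}{2d}}$ | $D^{-1/2}$ | $D^{-1/4}$ |
| $(P^2)$, $p=q=2$ | $(mn)^{-1/2}$ | $\min\{m,n\}^{-1}$ | $\min\{m,n\}^{-1/2}$ |
| $(P^d)$ | $(n_1\cdots n_d)^{-\frac{d-2}{2d}}$ | $D^{-1/2}$ | $D^{-1/4}$ |

**Contributions.** Section 2 contains the whole proof of Theorem 1.1. We set $d-2$ arguments of $F$ equal to the all-ones vector, optimize the remaining bilinear form, and replace the vectors in each block by their quadratic mean. The plan of solving a multilinear problem first is that of [6]. The point is that, for nonnegative tensors, the quadratic mean restores feasibility at no cost.

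The inequality behind this last step, Lemma 2.1, is not new. It follows from the permanent inequality of Carlen, Lieb, and Loss [5], and it makes Banach's theorem on symmetric forms [1] constructive for nonnegative tensors. We prove it from scratch, borrowing from Nikiforov [8] the idea of merging two arguments at a time. Square roots of coordinatewise second moments were also used for rounding by Barak, Kelner, and Steurer [2].

Section 3 gives the exact-arithmetic variant and the last column of Table 1. The exponent $(d-2)/4$, and the use of matrix eigenvectors together with uniform and sparse test vectors, go back at least to [3]. Summation over all modes but one appears as an initialization in [4]. Further bounds for the same models were obtained in [10]. We have not been able to consult that paper, and we claim no priority for the improved bounds. Section 4 gives two examples, and section 5 concludes.

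Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix. We write $\mathbf 1$ for an all-ones vector and $e_i$ for a coordinate vector. Absolute values and inequalities of vectors are taken coordinatewise, and empty products equal $1$.

## 2. A singular value relaxation.

We make two normalizations, which remain in force for the rest of the paper. First, we renumber the arguments so that $n_1\le\cdots\le n_d$. The geometric mean of the $s$ smallest dimensions is at most that of all of them, so

$$
n_1\cdots n_s\le N^{s/d},\qquad 0\le s\le d. \tag{2.1}
$$

Second, we assume that $F$ is symmetric in the arguments of each block. To arrange this, group together the entries of $\mathcal A$ whose index tuples agree after sorting within blocks, and replace each entry by the mean of its group. This takes polynomial time and preserves nonnegativity. It does not change $F$ on the feasible set, where all entries of a group multiply the same monomial.

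For a tuple $x$, define the tuple $R(x)$ by

$$
R(x)^k_i=\Big(\frac1{|B|}\sum_{l\in B}(x^l_i)^2\Big)^{1/2},\qquad B\text{ the block containing }k. \tag{2.2}
$$

Then $R(x)$ is constant on each block, and $\|R(x)^k\|^2$ is the mean of $\|x^l\|^2$ over $l\in B$. Hence $R$ maps every tuple of unit vectors to a feasible point of $(P)$.

**Lemma 2.1.** *Suppose that $\mathcal A$ is nonnegative and symmetric within blocks. Then $F(R(x))\ge F(x)$ for every tuple $x\ge0$.*

*Proof.* The set $K=\{y\ge0:R(y)=R(x)\}$ is compact and contains $x$. Among the maximizers of $F$ on $K$, choose one, $y$, with the largest sum of coordinates.

Suppose that $u=y^k$ and $v=y^l$ differ for some $k,l$ in the same block. Replace both by the vector $w$ with $w_i=\sqrt{(u_i^2+v_i^2)/2}$. The new tuple lies in $K$. With the other arguments fixed, $F$ is a bilinear form whose matrix $Q$ is symmetric and nonnegative. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives $u_iv_j+v_iu_j\le2w_iw_j$, so

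$$
u^TQv=\frac12\sum_{i,j}Q_{ij}(u_iv_j+v_iu_j)\le w^TQw.
$$

Thus the new tuple is also a maximizer. Its coordinate sum is larger, because $2w_i\ge u_i+v_i$, with strict inequality when $u_i\ne v_i$. This contradicts the choice of $y$.

Hence $y$ is constant on blocks, so $y=R(y)=R(x)$ and $F(R(x))=F(y)\ge F(x)$. $\square$

**Algorithm 2.1.**

**Step 1.** Form the $n_{d-1}\times n_d$ matrix $M$ with $M_{ij}=\sum_{i_1,\dots,i_{d-2}}a_{i_1\cdots i_{d-2}\,ij}$.

**Step 2.** Compute unit vectors $\xi,\eta$ with $\xi^TM\eta=\|M\|$.

**Step 3.** Return $z=R(\hat x)$, where $\hat x=\big(\mathbf 1/\sqrt{n_1},\dots,\mathbf 1/\sqrt{n_{d-2}},\,|\xi|,\,|\eta|\big)$.

**Theorem 2.1.** *Suppose that $\mathcal A$ is nonnegative and $d\ge2$. Then Algorithm 2.1 has approximation bound $(n_1\cdots n_{d-2})^{-1/2}$ for $(P)$.*

*Proof.* Every unit vector $u$ satisfies $|u|\le\mathbf 1$. Since $\mathcal A$ is nonnegative, every feasible $x$ therefore satisfies

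$$
F(x)\le F(\mathbf 1,\dots,\mathbf 1,|x^{d-1}|,|x^d|)=|x^{d-1}|^TM\,|x^d|\le\|M\|.
$$

The point $z$ is feasible, and by Lemma 2.1 and the nonnegativity of $M$,

$$
F(z)\ge F(\hat x)=\frac{|\xi|^TM|\eta|}{\sqrt{n_1\cdots n_{d-2}}}\ge\frac{\|M\|}{\sqrt{n_1\cdots n_{d-2}}}\ge\frac{F_{\max}}{\sqrt{n_1\cdots n_{d-2}}}.\qquad\square
$$

*Proof of Theorem 1.1.* Algorithm 2.1 consists of one pass over the tensor, one singular pair computation, and formula (2.2), so it runs in polynomial time. By (2.1) with $s=d-2$, its bound is at least $N^{-\frac{d-2}{2d}}$. $\square$

Taking $N=n^d$, $N=n^pm^q$, and $N=n_1\cdots n_d$ gives the bounds in the form stated in [11]. Like the relaxations of [11], the algorithm also supplies an upper bound on the optimum, here $\|M\|$, and its guarantee holds relative to that upper bound.

*Remark 2.1.* For $(P^1)$ we have $M=\nabla^2f(\mathbf 1)/(d(d-1))$. This matrix is symmetric and nonnegative, so we may take $\xi=\eta$ to be a unit eigenvector for its largest eigenvalue. The algorithm then reduces to the formula

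$$
z_i=\sqrt{\frac{d-2}{dn}+\frac2d\,\xi_i^2},\qquad i=1,\dots,n. \tag{2.3}
$$

## 3. Algorithms based on slices.

The matrix $M$ is a sum of slices of $\mathcal A$. In this section we also try the largest single slice. This improves the bound enough that, for $d\ge3$, vector slices can replace matrix slices.

Fix $r\in\{1,2\}$, and put $s=d-r$ and $L=n_1\cdots n_s$. For $I=(i_1,\dots,i_s)$, let $A_I$ be the slice obtained by fixing the first $s$ indices of $\mathcal A$. It is a vector if $r=1$ and a matrix if $r=2$. We assume $\mathcal A\ne0$, since otherwise every feasible point is optimal.

For a nonzero nonnegative vector or matrix $T$, write $T(\cdot)$ for its linear or bilinear form. Let $y_T$ be an $r$-tuple of nonnegative unit vectors with $T(y_T)=\|T\|$. For $r=1$ this is $T/\|T\|$, and for $r=2$ it consists of the absolute values of a leading singular pair.

**Algorithm 3.1.**

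**Step 1.** Compute $S=\sum_IA_I$ and an index $J=(j_1,\dots,j_s)$ maximizing $\|A_J\|$.

**Step 2.** If $\|S\|^2\ge L\|A_J\|^2$, set $\hat x=(\mathbf 1/\sqrt{n_1},\dots,\mathbf 1/\sqrt{n_s},\,y_S)$. Otherwise set $\hat x=(e_{j_1},\dots,e_{j_s},\,y_{A_J})$.

**Step 3.** Return $z=R(\hat x)$.

**Theorem 3.1.** *Suppose that $\mathcal A$ is nonnegative, $d\ge2$, and $r\in\{1,2\}$. Then Algorithm 3.1 runs in polynomial time and has approximation bound $(n_1\cdots n_{d-r})^{-1/4}$ for $(P)$.*

*Proof.* The algorithm computes $L+1\le N+1$ norms, so it runs in polynomial time.

Let $x$ be an optimal point. After taking absolute values we may assume $x\ge0$. Put $t_I=x^1_{i_1}\cdots x^s_{i_s}$ and $c_I=A_I(x^{s+1},\dots,x^d)\ge0$. Since $\sum_It_I^2=1$, the Cauchy–Schwarz inequality gives

$$
F_{\max}^2=\Big(\sum_It_Ic_I\Big)^2\le\sum_Ic_I^2\le\Big(\max_Ic_I\Big)\sum_Ic_I\le\|A_J\|\,\|S\|.
$$

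The point $z$ is feasible, and by Lemma 2.1,

$$
F(z)\ge F(\hat x)=\max\big\{L^{-1/2}\|S\|,\ \|A_J\|\big\}\ge L^{-1/4}\sqrt{\|S\|\,\|A_J\|}\ge L^{-1/4}F_{\max}.\qquad\square
$$

**Theorem 3.2.** *Suppose that $d\ge3$ and that $\mathcal A$ has nonnegative rational entries. Then Algorithm 3.1 with $r=1$ has approximation bound at least $N^{-\frac{d-2}{2d}}$. The squared coordinates of its output $z\ge0$ are rational and can be computed exactly with polynomially many bit operations.*

*Proof.* By (2.1) with $s=d-1$, and since $d-1\le2(d-2)$ for $d\ge3$,

$$
(n_1\cdots n_{d-1})^{-1/4}\ge N^{-\frac{d-1}{4d}}\ge N^{-\frac{d-2}{2d}}.
$$

The symmetrized tensor is rational. For $r=1$, the numbers $\|S\|^2$ and $\|A_I\|^2$ are sums of squares of rationals, so all comparisons can be made exactly. Each squared coordinate of $\hat x$ is $0$, $1$, $1/n_k$, or $T_i^2/\|T\|^2$ with $T\in\{S,A_J\}$. The squared coordinates of $z$ are averages of these.

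All these numbers arise from the input through a bounded number of rounds of summation, multiplication of two numbers, and division, and each sum has polynomially many terms. Their bit lengths are therefore polynomial in the input length. $\square$

## 4. Examples.

Both examples are instances of $(P^1)$ and can be checked by hand.

*Example 4.1.* Let $f(x)=x_1^2x_2$ on $\mathbb R^2$. Then $M=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix}$, so $\|M\|=(1+\sqrt5)/6$ and $\xi_1^2=(5+\sqrt5)/10$. Formula (2.3) gives $f(z)\approx0.3845$. This lies between the guaranteed value $\|M\|/\sqrt2\approx0.3814$ and the optimum $2/(3\sqrt3)\approx0.3849$.

*Example 4.2.* Let $f(x)=\sum_{i=1}^nx_i^d$ with $d\ge3$ and $n\ge2$. The optimum is $1$, and $M$ is the identity matrix. The admissible choice $\xi=\eta=\mathbf 1/\sqrt n$ gives $f(z)=n^{-(d-2)/2}$, so the bound of Theorem 2.1 is attained. Algorithm 3.1 returns a coordinate vector, which is optimal.

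## 5. Conclusion.

The approximation bounds of [11] follow from two facts about a nonnegative tensor that is symmetric within blocks. Replacing $d-2$ arguments by all-ones vectors bounds the optimum by a matrix norm, and taking quadratic means of nonnegative vectors within blocks never lowers the objective. The resulting proof treats the three models together, applies to reducible tensors, and uses neither convex programming nor the spectral theory of tensors.
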